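\documentclass[12pt,leqno]{amsart}
\usepackage{a4,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{ass}[theo]{Assumptions}
\def\R{\mathbb R}\def\Z{\mathbb Z}\def\e{\varepsilon}\def\a{\alpha}
\def\B{\mathcal B}\def\E{\mathcal E}\def\Q{\mathcal Q}\def\N{\mathcal N}
\def\m{\mathfrak m}\def\vol{\operatorname{vol}}

\begin{document}
\title[Complexity of equilibrium points with vintage capital]{The complexity of
equilibrium points for Optimal Investment with Vintage Capital and several products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much information is needed to compute an equilibrium point for
optimal investment with vintage capital when the capital stock yields $k$
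products. The maximal age is finite, investment is unconstrained with
linear-quadratic costs, and productivities are nonnegative. The revenue is
concave with bounded Lipschitz gradient, and is known only through evaluations
of that gradient. For $k=1$, Faggian reduced the task to one scalar equation.
In general the answer depends on $d=\min\{\nu,k-1\}$, where $\nu$ counts the
zeros of a solution of a Sturm--Liouville equation built from the discount
rate, the depreciation rate and the adjustment costs. In the worst case over
productivities and revenues, the number of evaluations needed to solve the
equilibrium equation up to a residual $\e$ has exact order $\log(1/\e)$ if
$d=0$, $\log^2(1/\e)$ if $d=1$, and $\e^{1-d}$ if $d\ge2$. The upper bounds are
attained by deterministic algorithms, and the lower bounds hold for randomized
ones. Every value of $\nu$ occurs.
\end{abstract}
\maketitle

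\begin{small}
\noindent{\bf Subj-class:} Optimization and Control\\
{\bf MSC-class:} 49J20, 65Y20, 68Q17, 34C10.
\end{small}

\section{Introduction}
We study the computation of equilibrium points for the boundary control system
\begin{equation}\label{state}
y'(\tau)=Ay(\tau)+Bu(\tau),\quad\tau>0,\qquad y(0)=x,
\end{equation}
in which $y(\tau)$ is an age distribution of capital, $A$ describes ageing and
depreciation, and $u$ is investment in new and used capital. The profit to be
maximized is
\begin{equation}\label{profit}
I(x,u)=\int_0^{+\infty}e^{-\lambda\tau}\Big[R\big(\langle\a_1,y(\tau)\rangle,\dots,
\langle\a_k,y(\tau)\rangle\big)-h_0(u(\tau))\Big]d\tau .
\end{equation}
Here $\a_i\ge0$ is the productivity of each age for the $i$-th product, $R$ is
a concave revenue and $h_0$ is a linear-quadratic cost. An \emph{equilibrium
point} is a state whose optimal trajectory is constant.

For $k=1$, Faggian \cite[Lemma 5.1]{Fa} showed that there is one equilibrium
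point and that it is obtained from a monotone scalar equation involving $R'$.
She presents this easy computation as the main result of her paper, and
suggests that it carries over to problems with the same abstract structure. We
find out how far it carries over to the nearest such problems, in which $A$,
$B$ and $h_0$ are unchanged and only the number of products grows.

To the data $\lambda$, $A$, $h_0$ we attach an integer $\nu$, the number of
zeros of the solution of (\ref{SL}) below, and we set $d=\min\{\nu,k-1\}$.
Under Assumptions \ref{ass} (in particular, a finite maximal age and a bounded
Lipschitz $R'$), we count the evaluations of $R'$ needed to solve the
equilibrium equation with residual at most $\e$. Theorem \ref{main} states that
the worst case over the $\a_i$ and $R$ has exact order
\begin{itemize}
\item $\log(1/\e)$ if $d=0$, as for one product;
\item $\log^2(1/\e)$ if $d=1$;
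\item $\e^{1-d}$ if $d\ge2$, as for a general Brouwer fixed point in dimension $d$.
\end{itemize}
Thus the computation is always fast for two products. It is also fast for any
fixed number of products if adjustment costs do not increase with age. But let
used capital be very costly to trade except in one window of ages. Then three
products can require order $1/\e$ evaluations, whatever the positive discount
and depreciation rates (Section \ref{expl}). For $d\ge3$ an equilibrium point can
cost more than the whole optimal control from a given state (Proposition
\ref{dyn}).

These are worst-case statements: the hard revenues are constructed for the
purpose, and the constants depend on all the data other than $R$, including
$k$. The lower bound for $d\ge2$ persists if values of $R$ are also available.
We make no such claim for $d\le1$.

\subsection{Bibliographical notes}
The model is due to Barucci and Gozzi \cite{BG}, and its treatment by Dynamic
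Programming to Faggian and Gozzi \cite{FG}. The closest continuation of
\cite{Fa} is by Faggian, Gozzi and Kort \cite{FGK}, who extend the scalar
equation and the uniqueness result to more general convex costs, still for one
product. We know of no earlier complexity bound for this model.

Logarithmic lower bounds for scalar problems are classical \cite{NY}; we treat
$d=0$ for completeness. For general Brouwer fixed points, the exponent $d-1$
comes from Hirsch, Papadimitriou and Vavasis \cite{HPV}, Chen and Deng
\cite{CD}, and Chen and Teng \cite{CT}. Their bounds do not apply directly,
since our unknown map is the gradient of a concave function. Gradient structure
can lower the exponent, at least when function values are available \cite{HZ};
see \cite{KPPPY} for hardness in the plane when they are withheld. Multiplying a
hard field by auxiliary variables is a device from min-max optimization
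\cite{DSZ,BCCH}. When $k=d+1$ we have only one auxiliary variable, and we
overcome this by the holonomic approximation theorem of Eliashberg and
Mishachev \cite{EM}.

Our upper bound freezes $d$ parameters, solves a monotone problem, and searches
over the parameters. This follows the treatment of rank-one games by Adsul,
Garg, Mehta, Sohoni and von Stengel \cite{AGMSS}. The idea of hiding a binary
search along an unknown curve is taken from the $\log^2$ bound of Etessami,
Papadimitriou, Rubinstein and Yannakakis \cite{EPRY} for order preserving maps;
our construction and counting argument are different. Lemma \ref{round} uses
Whitney's partition of unity, and Proposition \ref{index} is classical
oscillation theory.

\section{Preliminaries}
The letters $C,c$ denote positive constants which may change from line to line.
They never depend on $R$ or on $\e$. We write $e_j$ for the coordinate vectors,
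and $f\asymp g$ when $cg\le f\le Cg$. We fix two smooth functions
$\varpi,b_*:\R\to[0,1]$. The first has support in $(-3,3)$ and equals $1$ on
$[-2,2]$. The second has support in $(-1,1)$, and its integer translates add up
to $1$.

Two known theorems will be needed. A map
$f:\{1,\dots,n\}^d\to\{0,\pm e_1,\dots,\pm e_d\}$ is a \emph{Brouwer function}
if $z+f(z)\in\{1,\dots,n\}^d$ for all $z$, and $|f(z)-f(z')|_\infty\le1$
whenever $|z-z'|_\infty\le1$. Such a map has a zero.

\begin{theo}[{\cite[Theorem 2.2]{CT}}]\label{CTth}
Let $d\ge2$. For large $n$, every randomized algorithm which finds a zero of
each Brouwer function needs, in the worst case, an expected number of at least
$c_dn^{d-1}$ evaluations of $f$, where $c_d>0$.
\end{theo}

The next statement is the holonomic approximation theorem for the constant
section $(0,I)$ of the jet bundle $J^1(\mathbb T^d,\R^d)$, where
$\mathbb T^d=\R^d/\Z^d$.

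\begin{theo}[{\cite[Theorem 1.2.1]{EM}}]\label{EMth}
Let $\mathcal A$ be a subcomplex of positive codimension of a smooth
triangulation of $\mathbb T^d$, and let $\theta>0$. There are a diffeomorphism
$\mathsf h$ of $\mathbb T^d$, uniformly within $\theta$ of the identity, and a
smooth map $\psi$ from a neighborhood of $\mathsf h(\mathcal A)$ to $\R^d$, such
that $\|D\psi-I\|<\theta$.
\end{theo}

\section{The model with several products}
Written out, (\ref{state}) is
$$\partial_\tau y+\partial_sy+\mu y=u_1(\tau,s)\quad(0<s<\bar s),\qquad
y(\tau,0)=u_0(\tau),\qquad y(0,\cdot)=x .$$
We set $H=L^2(0,\bar s)$, $U=\R\times H$ and
$V=\{\a\in H^1(0,\bar s):\a(\bar s)=0\}$. Controls range over
$L^2_\lambda=L^2(e^{-\lambda\tau}d\tau;U)$, without sign constraints, and
$$h_0(u)=\beta_0u_0^2+q_0u_0+\int_0^{\bar s}(\beta_1u_1^2+q_1u_1)\,ds .$$
The vector of outputs is $\Q x=(\langle\a_i,x\rangle)_{i\le k}$.

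\begin{ass}\label{ass}
\begin{enumerate}
\item[1.] $\bar s,\lambda,\mu,\beta_0\in(0,+\infty)$ and $(q_0,q_1)\in U$; the
function $\beta_1$ is positive, and $\beta_1,1/\beta_1\in L^\infty(0,\bar s)$.
\item[2.] The profiles $\a_1,\dots,\a_k\in V$ are nonnegative.
\item[3.] $R:\R^k\to\R$ is concave and $C^1$, and its gradient $R'$ is
$1$-Lipschitz with values in $[0,1]^k$.
\end{enumerate}
\end{ass}

For $\a\in V$ and $u\in U$ put
\begin{gather*}
a_\a(s)=\int_s^{\bar s}e^{-\mu(r-s)}\a(r)\,dr,\qquad
b_\a(s)=\int_s^{\bar s}e^{-(\mu+\lambda)(r-s)}\a(r)\,dr,\\
Su(s)=u_0e^{-\mu s}+\int_0^se^{-\mu(s-r)}u_1(r)\,dr,\\
w_0=-S\Big(\frac{q_0}{2\beta_0},\frac{q_1}{2\beta_1}\Big),\qquad
w_i=S\Big(\frac{b_{\a_i}(0)}{2\beta_0},\frac{b_{\a_i}}{2\beta_1}\Big).
\end{gather*}
Under a constant control $u$, every trajectory equals $Su$ from time $\bar s$ on.

The functional $I(x,\cdot)$ is strongly concave and differentiable on
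$L^2_\lambda$. Its unique maximizer is therefore characterized by the first
order conditions $2\beta_0u_0+q_0=\pi(\tau,0)$ and
$2\beta_1u_1+q_1=\pi(\tau,\cdot)$, where
$$\pi(\tau,s)=\sum_i\int_s^{\bar s}e^{-(\mu+\lambda)(r-s)}\,
\partial_iR\big(\Q y(\tau+r-s)\big)\,\a_i(r)\,dr .$$
If $y\equiv x$, then $\pi=\sum_i\partial_iR(\Q x)b_{\a_i}$ does not depend on
time. Hence $x$ is an equilibrium point if and only if
$$x=Tx:=w_0+\sum_{i=1}^k\partial_iR(\Q x)\,w_i .$$
This $T$ is the map used for the computations in \cite{Fa}.

\begin{defi}
Consider algorithms, possibly randomized, which know all data except $R$ and
evaluate $R'$ at adaptively chosen points. We denote by $\N(\e)$ the least $r$
such that one of them, for every $R$ as in Assumptions \ref{ass}, uses at most
$r$ evaluations and returns with probability at least $2/3$ a point $x\in H$
with $|Tx-x|_H\le\e$.
\end{defi}

Since $T$ is Lipschitz, a lower bound on $\N$ also applies to finding a point
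within $\e$ of an exact equilibrium.

The problem is finite dimensional. Put
\begin{gather*}
\B(\a,\tilde\a)=\frac{a_\a(0)b_{\tilde\a}(0)}{2\beta_0}
+\int_0^{\bar s}\frac{a_\a b_{\tilde\a}}{2\beta_1}\,ds,\qquad
M_{ij}=\langle\a_i,w_j\rangle=\B(\a_i,\a_j),\\
Q^0=\Q w_0,\qquad\Phi(Q)=Q-Q^0-MR'(Q)\quad(Q\in\R^k).
\end{gather*}
Then $\Phi(\Q x)=\Q(x-Tx)$. Conversely, the state
$x_Q=w_0+\sum_i\partial_iR(Q)w_i$ satisfies $\Q x_Q=Q-\Phi(Q)$, whence
$|Tx_Q-x_Q|_H\le C|\Phi(Q)|$. So equilibrium points correspond to zeros of
$\Phi$, and it suffices to study the task of finding $Q$ with $|\Phi(Q)|\le\e$.

\section{Equilibrium points}
Set
$$\ell=\frac\lambda2,\qquad\rho_0=\frac1{2\beta_0},\qquad
\rho(s)=\frac{e^{(2\mu+\lambda)s}}{2\beta_1(s)} .$$
Let $\chi$, with $\chi$ and $\rho\chi'$ Lipschitz, be the solution of
\begin{equation}\label{SL}
(\rho\chi')'+\ell^2\rho\chi=0,\qquad\chi(0)=1,\qquad(\rho\chi')(0)=-\ell^2\rho_0 .
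\end{equation}
Since $\chi$ and $\rho\chi'$ never vanish together, $\chi$ has finitely many
zeros $s_1<\dots<s_\nu$ in $(0,\bar s)$, and changes sign at each. We call $\nu$
the \emph{index}. It does not depend on the profiles or on $R$. Define
$$\Lambda_0(\e)=\log(1/\e),\qquad\Lambda_1(\e)=\log^2(1/\e),\qquad
\Lambda_d(\e)=\e^{1-d}\quad(d\ge2).$$

\begin{theo}\label{main}
Let Assumptions \ref{ass} hold, and let $d=\min\{\nu,k-1\}$.
\begin{enumerate}
\item[(i)] For every choice of the profiles, $\N(\e)\le C\Lambda_d(\e)$ for
small $\e$, by a deterministic algorithm. The set of equilibrium points is
nonempty and has Hausdorff dimension at most $d$. It is a single point if $d=0$.
\item[(ii)] There is a choice of nonnegative profiles, independent of $\e$, for
which $\N(\e)\ge c\Lambda_d(\e)$ for small $\e$. For these profiles and a
suitable $R$, the set of equilibrium points has dimension $d$.
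\end{enumerate}
\end{theo}

Part (ii) is proved in Section \ref{low}. Both parts rest on a description of
$\B$. Let $\m=\rho_0\delta_0+\rho\,ds$, where $\delta_0$ is the Dirac mass at
$0$, and put
\begin{gather*}
\varphi_\a(s)=\int_s^{\bar s}\frac{\sinh\ell(r-s)}{\ell}\,e^{-(\mu+\ell)r}\a(r)\,dr,\\
\E(\varphi)=\int_0^{\bar s}\rho\,\varphi'^2ds-\ell^2\int\varphi^2d\m .
\end{gather*}
Differentiation gives $\varphi_\a'-\ell\varphi_\a=-e^{-(\mu+\ell)s}a_\a$ and
$\varphi_\a'+\ell\varphi_\a=-e^{-(\mu+\ell)s}b_\a$. Therefore
\begin{equation}\label{B}
\begin{gathered}
\B(\a,\tilde\a)=\int(\varphi_\a'-\ell\varphi_\a)
(\varphi_{\tilde\a}'+\ell\varphi_{\tilde\a})\,d\m,\\
\B(\a,\a)=\rho_0\varphi_\a'(0)^2+\E(\varphi_\a).
\end{gathered}
\end{equation}
Every smooth $\varphi$ with compact support in $[0,\bar s)$ equals
$\varphi_\a$ for $\a=e^{(\mu+\ell)s}(\varphi''-\ell^2\varphi)\in V$.

\begin{prop}\label{index}
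{\rm(a)} If $\varphi\in V$ vanishes at $s_1,\dots,s_\nu$, then $\E(\varphi)\ge0$.

{\rm(b)} There are smooth $\varphi_1,\dots,\varphi_\nu$, with pairwise disjoint
compact supports in $[0,\bar s)$, such that $\varphi_i'(0)=0$ and
$\E(\varphi_i)=-1$.
\end{prop}

\begin{proof}
(a) Away from the zeros of $\chi$, the function $g=\rho\chi'/\chi$ satisfies
$g'=-\ell^2\rho-g^2/\rho$. Hence
$$\rho\varphi'^2-\ell^2\rho\varphi^2=\rho(\varphi'-g\varphi/\rho)^2+(g\varphi^2)' .$$
Near a zero $s_*\in(0,\bar s]$ of $\chi$ we have $g=O(|s-s_*|^{-1})$ and
$\varphi^2=o(|s-s_*|)$, so $g\varphi^2\to0$. Integrate over each nodal interval.
The only boundary term left is $-g(0)\varphi(0)^2=\ell^2\rho_0\varphi(0)^2$, and
(a) follows.

(b) Keep $\rho$ fixed and replace $\ell$ in (\ref{SL}) by a slightly smaller
$\ell_1$. The new solution still has at least $\nu$ zeros in $(0,\bar s)$. Its
restriction $\varphi$ to any of its first $\nu$ nodal intervals satisfies
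$\E(\varphi)=(\ell_1^2-\ell^2)\int\varphi^2d\m<0$, by integration by parts.
Approximate these restrictions in $H^1$ by smooth functions which are supported
in the same intervals, vanish near the zeros and are constant near $0$. Then
normalize.
\end{proof}

\begin{proof} (Theorem \ref{main}(i))
Since $R'$ is bounded, $\Phi$ has a zero by Brouwer's theorem. By (\ref{B}) and
Proposition \ref{index}(a), the quadratic form of $M$ is nonnegative on a
subspace of codimension at most $\nu$. Moreover $M_{11}\ge0$. So the symmetric
part of $M$ has at most $d$ negative eigenvalues, and there is a $k\times d$
matrix $L$ such that $M_+=M+LL^T$ satisfies $\langle M_+w,w\rangle\ge0$ for all $w$.

\emph{The monotone problem.} For $\xi\in\R^d$ consider
\begin{equation}\label{inner}
\Phi_\xi(Q):=Q-Q^0+L\xi-M_+R'(Q)=0 .
\end{equation}
Again a solution exists. For two points $Q,Q^*$ write $z=Q-Q^*$ and
$w=R'(Q^*)-R'(Q)$. As $R$ is concave and $R'$ is $1$-Lipschitz,
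$\langle z,w\rangle\ge|w|^2$. If $Q,Q^*$ solve (\ref{inner}) for $\xi,\xi^*$,
then $z+M_+w=L(\xi^*-\xi)$. Multiplying by $w$ gives $|w|\le|L(\xi-\xi^*)|$, and
then $|z|\le C|\xi-\xi^*|$. Thus the solution $Q(\xi)$ is unique and Lipschitz
in $\xi$. Every zero $Q$ of $\Phi$ equals $Q(\xi)$ with $\xi=L^TR'(Q)$, which
proves the assertions on the set of equilibria.

Now let $Q^*=Q(\xi)$, so that $\Phi_\xi(Q)=z+M_+w$, and put
$$\mathcal L(Q)=\tfrac12|z|^2+\|M_+\|^2\big[R(Q^*)+\langle R'(Q^*),z\rangle-R(Q)\big].$$
Then $\mathcal L\asymp|z|^2$, the gradient $\mathcal L'=z+\|M_+\|^2w$ is
Lipschitz, and
$$\langle\mathcal L'(Q),\Phi_\xi(Q)\rangle\ge
|z|^2-\|M_+\|\,|z|\,|w|+\|M_+\|^2|w|^2\ge\tfrac34|z|^2 .$$
For a small fixed $\theta$, the step $Q\mapsto Q-\theta\Phi_\xi(Q)$ therefore
multiplies $\mathcal L$ by at most $1-c$. Consequently, from an error $t$ we
reach the error $\e$ with $O(\log(2+t/\e))$ evaluations. This settles $d=0$.

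\emph{The search over $\xi$.} Let $d\ge1$ and $v(\xi)=L^TR'(Q(\xi))-\xi$. This
map is Lipschitz, and $\Phi(Q(\xi))=Lv(\xi)$. Take $a=1+\sqrt k\|L\|$. Cover
$[-a,a]^d$ by a dyadic grid of mesh $\asymp\e$, with its standard triangulation.
The first time a vertex $\xi$ is needed, compute $Q(\xi)$ within $\e$, and so
obtain $\tilde v$ within $C\e$ of $v(\xi)$. Label the vertex by the least $j$
with $\tilde v_j<0$, or by $0$ if there is none.

The label $j$ does not occur on the facet $\xi_j=-a$, and the label $0$ does not
occur on $\xi_j=a$. Call a $(d-1)$-simplex a \emph{door} if its labels are
$0,\dots,d-1$. Doors on the boundary lie in the facet $\xi_d=-a$, and their
number is odd by Sperner's lemma in its cubical form \cite{Ku}. Split the cube
into $2^d$ equal subcubes and label their boundaries. Inner doors are counted
twice, so some subcube has an odd number of doors on its boundary. Repeat until
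a single cell is left. By the same count, this cell contains a simplex with all
labels $0,\dots,d$. There each $\tilde v_j$ takes both a negative and a
nonnegative value. Hence $|v|\le C\e$ at its vertices, and the stored
approximation of $Q(\xi)$ has $|\Phi|\le C\e$.

If $d=1$, we label $O(\log(1/\e))$ vertices at a cost of $O(\log(1/\e))$ each.
If $d\ge2$, the vertices needed for a cube with $n$ cells per side can be visited
by a walk of $O(n^{d-1})$ grid steps. Starting each iteration from the result at
the preceding vertex, a step costs $O(1)$ evaluations. Summing over the dyadic
values of $n$ gives $O(\e^{1-d})$.
\end{proof}

For comparison, the dynamic problem is insensitive to $d$.

\begin{prop}\label{dyn}
Let Assumptions \ref{ass} hold and fix $x\in H$. The optimal control from $x$
can be computed within $\e$ in $L^2_\lambda$ with $O(\e^{-1}\log^2(1/\e))$
evaluations of $R'$.
\end{prop}

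\begin{proof}
The functional $I(x,\cdot)$ is strongly concave with Lipschitz gradient,
uniformly in $R$. So $O(\log(1/\e))$ steps of gradient ascent, each with a
gradient error $O(\e)$, give an error $O(\e)$, and the iterates stay bounded.
The gradient depends on $R$ only through a bounded linear operator applied to
$R'(\Q y(\cdot))\in L^2(e^{-\lambda\tau}d\tau)$. Since $\a_i\in V$,
$$\frac d{d\tau}\langle\a_i,y\rangle=\langle\a_i'-\mu\a_i,y\rangle+\a_i(0)u_0+
\langle\a_i,u_1\rangle ,$$
which is bounded in the same norm. Thus it suffices to sample the bounded
function $R'(\Q y(\cdot))$ at the multiples of $\e$ up to time
$(2/\lambda)\log(1/\e)$.
\end{proof}

\section{Lower bounds}\label{low}
\subsection{A normal form}
We may take $k=d+1$, since $R$ is allowed to ignore the other products.

\begin{lemma}\label{normal}
Let $0\le d\le\nu$. There is a subspace of $V$, spanned by nonnegative
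functions, with a basis $\hat\a_1,\dots,\hat\a_{d+1}$ such that the matrix
$N_{ij}=\B(\hat\a_j,\hat\a_i)$ is
$$N=\begin{pmatrix}-I_d&\kappa e_1\\0&\varsigma\end{pmatrix},\qquad
\kappa>0,\quad\varsigma=\pm1 .$$
For $d=0$ this means $N=(1)$.
\end{lemma}

\begin{proof}
For $d=0$ normalize any positive profile. For $d\ge1$, let $f_1,\dots,f_d\in V$
correspond to the functions $\varphi_1,\dots,\varphi_d$ of Proposition
\ref{index}(b). By (\ref{B}), $\B(f_i,f_j)=-\delta_{ij}$. For $\a\in V$ put
$\a^\sharp=\a+\sum_i\B(f_i,\a)f_i$. Then
$$\B(f_j,\a^\sharp)=0,\qquad\B(\a^\sharp,f_j)=\B(\a,f_j)-\B(f_j,\a).$$

The linear form $\a\mapsto\B(\a^\sharp,f_1)$ is not zero: when
$\varphi_\a=s\varphi_1$, it equals $2\ell\int\varphi_1^2d\m$ by (\ref{B}).
Neither is the quadratic form $\a\mapsto\B(\a^\sharp,\a^\sharp)$. Indeed, by
Poincar\'e's inequality $\E$ is positive definite on the smooth functions
supported in a short interior interval. This space is infinite dimensional, so
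it contains some $\varphi_\a\ne0$ with $\a^\sharp=\a$.

The product of the two forms is a nonzero polynomial on $V$. The functions of
$V$ which are positive on $[0,\bar s)$ form a convex cone spanning $V$, so the
product is nonzero at one of them, say $\a$. Rotating $f_1,\dots,f_d$ and
rescaling $\a^\sharp$ gives the basis; it is linearly independent because $N$ is
invertible. The subspace is also spanned by $\a$ and the functions $\a+tf_i$,
which are nonnegative for small $t>0$.
\end{proof}

Write $\zeta=(\xi,\eta)\in\R^d\times\R$. Let $\Theta$ be an even $C^{1,1}$
function with $\Theta''=1$ on $(0,1)$, $\Theta''=1/2$ on $(1,4)$, and
$\Theta''=0$ on $(4,+\infty)$. The function $\vartheta(s)=\Theta'(s)-s$ vanishes
on $[-1,1]$. Elsewhere its sign is opposite to that of $s$, and
$|\vartheta(s)|\ge(|s|-1)/2$. Put
\begin{gather*}
G(\zeta)=\sum_j\Theta(\xi_j)+\tfrac12\Theta(\eta),\\
E_0(\zeta)=N\zeta+\nabla G(\zeta)=
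\big((\vartheta(\xi_j))_j+\kappa\eta e_1,\ \varsigma\eta+\tfrac12\Theta'(\eta)\big).
\end{gather*}
For $|\eta|\le1$ the last component is $\sigma\eta$, where
$\sigma=\varsigma+1/2\ne0$. Everywhere,
\begin{equation}\label{E0}
|E_0(\zeta)|\asymp|\eta|+\sum_j|\vartheta(\xi_j)| .
\end{equation}
We set $E_p=E_0+\nabla p$. A smooth $p$ is \emph{admissible} if it has support
in $(-4,4)^{d+1}$ and $\|D^2p\|\le1/4$. In that case $G+p$ is convex, and its
gradient is bounded and Lipschitz, uniformly in $p$.

\begin{lemma}\label{red}
There are nonnegative profiles with the following property. With $\N(c\e)$
evaluations of $\nabla p$ one can find, for every admissible $p$ and with
probability at least $2/3$, a point where $|E_p|\le\e$. Moreover, for some $R$
the set of equilibrium points has dimension $d$.
\end{lemma}

\begin{proof}
Let $\a_1,\dots,\a_{d+1}$ be a nonnegative basis of the subspace in Lemma
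\ref{normal}, and write $\hat\a_j=\sum_iP_{ij}\a_i$. Then $P^TM^TP=N$, so $M$ is
invertible. For $t>0$ and $\mathbf1=(1,\dots,1)$ define
$$Q=Q^0+\tfrac12M\mathbf1+tMP\zeta,\qquad
R(Q)=\tfrac12\langle\mathbf1,Q\rangle-t^2(G+p)(\zeta).$$
Then $R$ is concave,
$R'(Q)=\frac12\mathbf1-t(MP)^{-T}\nabla(G+p)(\zeta)$, and
$$\Phi(Q)=tM(MP)^{-T}E_p(\zeta).$$
Multiplying the profiles by a large constant multiplies $MP$ by that constant,
and makes $R'$ $1$-Lipschitz. Then take $t$ small, so that $R'$ has values in
$[0,1]^k$. Neither choice depends on $p$, and the first assertion follows. For
the second take $p=0$: the field $E_0$ vanishes exactly on $[-1,1]^d\times\{0\}$.
\end{proof}

It remains to bound from below the number of evaluations of $\nabla p$. In what
follows $\delta>0$ is a small number, eventually fixed. The constants $C,c$ and
those in $O(\cdot)$ do not depend on $\delta$, on $n$ or on the instance, while
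$C_\delta$ may depend on $\delta$.

\subsection{The case $d\ge2$}
We first encode a Brouwer function in a field of the special form
$Fe_1+\nabla\phi$.

\begin{lemma}\label{gadget}
To each Brouwer function $f$ on $\{1,\dots,n\}^d$ one can associate smooth
functions $F,\phi:\R^d\to\R$, bounded in $C^2$ by a constant depending only on
$d$, as follows.
\begin{enumerate}
\item[(a)] Near any given point, $F$ and $\phi$ are determined by $O(1)$ values of $f$.
\item[(b)] If no zero $z$ of $f$ has $|X-z|_\infty<1$, then
$\Xi=Fe_1+\nabla\phi$ has a component with $|\Xi_j(X)|\ge c$, which is positive
if $X_j\le-1$ and negative if $X_j\ge n+2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Theorem \ref{EMth} to the image in $\mathbb T^d$ of the hyperplanes
$\{X_j\in\Z\}$. Extend $\psi$ to the torus by a cutoff, and lift to $\R^d$. The
lift of $\mathsf h$ commutes with integer translations. We obtain a smooth
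periodic $\psi:\R^d\to\R^d$ and a compact $W\subset\mathsf h((0,1)^d)$ with
$$\|D\psi-I\|\le\frac1{4d^2}\quad\text{outside }W+\Z^d .$$
Mollify the indicator of $(0,1)^d$ at a small scale and compose with
$\mathsf h^{-1}$. This gives a smooth compactly supported $b\ge0$ with $b=1$ on
$W$ and $\sum_{z\in\Z^d}b(\cdot-z)=1$.

Extend $f$ to $\Z^d$ componentwise. Put $f_j(z)=1$ if $z_j\le0$, and
$f_j(z)=-1$ if $z_j\ge n+1$. Otherwise let $f_j(z)$ be the value of $f_j$ at the
point of $\{1,\dots,n\}^d$ nearest to $z$. No new zero appears, and no component
takes opposite signs at two vertices of a unit cube. Let
$$v(X)=\sum_{z\in\Z^d}f(z)\prod_jb_*(X_j-z_j).$$
Then $v_j=1$ where $X_j\le0$, and $v_j=-1$ where $X_j\ge n+1$. Also
$\sum_j|v_j(X)|\ge1$ under the hypothesis of (b). With the convention
$\operatorname{sgn}0=1$, define
$$F(X)=\sum_{z\in\Z^d}b(mX-z)\operatorname{sgn}v_1(z/m),\qquad
\phi(X)=\frac\theta m\langle v(X),\psi(mX)\rangle .$$
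We have $\nabla\phi(X)=\theta\big[D\psi(mX)^Tv(X)+O(1/m)\big]$. Choose
$\theta>0$ so that $|\nabla\phi|\le1/2$ for all $m\ge1$, and then $m$ large.
Both depend only on $d$, so the $C^2$ bounds and (a) are clear.

For (b), suppose first that $|v_1(X)|\ge1/d$ or that $mX\in W+\Z^d$. In the
first case all signs contributing to $F(X)$ agree, and in the second only one
term contributes. So $F(X)=\pm1$, and $\Xi_1(X)$ has the sign of $F(X)$ and
modulus at least $1/2$. Since $F=1$ for $X_1\le-1$ and $F=-1$ for $X_1\ge n+2$,
we may take $j=1$. Otherwise $mX\notin W+\Z^d$ and $|v_j(X)|\ge1/d$ for some
$j\ge2$. Then $|\Xi_j(X)/\theta-v_j(X)|\le1/(2d)$, and this $j$ will do.
\end{proof}

\begin{proof} (Theorem \ref{main}(ii), $d\ge2$)
Put $h=2/(n+3)$, $X_j=(\xi_j+1)/h-1$ and $Y=\eta/h$. Thus $|\xi_j|\le1$
corresponds to $-1\le X_j\le n+2$. Define
$$p(\zeta)=\delta h^2\,\varpi(Y)\prod_j\varpi(\xi_j)\,
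\Big[\phi(X)-\frac\sigma\kappa YF(X)\Big].$$
Then $|\nabla p|\le C\delta h$ and $\|D^2p\|\le C\delta$, so $p$ is admissible.

Suppose $|E_p(\zeta)|\le\delta^2h$. By (\ref{E0}), $|Y|\le C\delta$ and
$|\xi_j|<2$, so all cutoffs equal $1$ near $\zeta$. The last component of $E_p$
gives $\kappa\eta=\delta hF(X)+O(\delta^2h)$. Inserting this in the other
components, we find
$$\frac{\vartheta(\xi_j)}{\delta h}+\Xi_j(X)=O(\delta),\qquad j=1,\dots,d.$$
If no zero of $f$ were within distance $1$ of $X$, then for the index $j$ of
Lemma \ref{gadget}(b) the two terms could not have opposite signs. Their sum
would have modulus at least $c$, which is impossible for small $\delta$.

Hence $2^d$ more evaluations locate a zero of $f$. Each evaluation of $\nabla p$
costs $O(1)$ evaluations of $f$, and we may repeat the algorithm until a zero is
found. Theorem \ref{CTth} and Lemma \ref{red} give
$\N(c\delta^2h)+1\ge cn^{d-1}$ for large $n$. As $\N$ is monotone, this is the
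assertion.
\end{proof}

\begin{rem}
By Lemma \ref{gadget}(a), the proof is unchanged if each evaluation also returns
the value of $R$ and all its existing derivatives at the point.
\end{rem}

\subsection{The cases $d=0$ and $d=1$}
An exact gradient could in principle carry unlimited information. The next lemma
modifies $p$ so that it carries only an order of magnitude and boundedly many
further bits. Let $L_0$ exceed by $1$ the Lipschitz constant of $E_0$, fix
$\e\in(0,1)$, and put
$$\varrho_p=\frac1{10L_0}\min\big\{1,\max\{\e,|E_p|\}\big\}.$$
If $\|D^2p\|\le1$, this function is $1/10$-Lipschitz.

\begin{lemma}\label{round}
Let $d\le1$ and $0<\delta<1$. To every smooth $p$ with support in
$[-3,3]^{d+1}$ and $\|D^2p\|\le\delta$ one can associate a smooth $\tilde p$,
with support in $(-4,4)^{d+1}$, so that:
\begin{enumerate}
\item[(a)] $\|D^2\tilde p\|\le C\delta$ and $|\nabla\tilde p-\nabla p|\le C\delta\varrho_p$;
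\item[(b)] $\nabla\tilde p_1(\zeta)=\nabla\tilde p_2(\zeta)$ if $p_1=p_2$ on the
ball with center $\zeta$ and radius $\varrho_{p_1}(\zeta)$;
\item[(c)] given $\zeta$ and $t>0$, the vector $\nabla\tilde p(\zeta)$ takes at
most $C_\delta$ values as $p$ ranges over the functions with
$t\le\varrho_p(\zeta)\le2t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Select the dyadic cubes $\Delta$ whose center $\zeta_\Delta$ and side $s_\Delta$
satisfy $2s_\Delta\le\varrho_p(\zeta_\Delta)\le8s_\Delta$. They cover the space,
since a dyadic cube containing $\zeta$ with side in
$(\varrho_p(\zeta)/6,\varrho_p(\zeta)/3]$ is selected. By translating and
scaling one fixed bump, take $b_\Delta\ge0$ equal to $1$ on $\Delta$ and
supported in the open ball with center $\zeta_\Delta$ and radius $s_\Delta$.

Call a selected $\Delta$ \emph{active} at $\zeta$ if
$\zeta\in\operatorname{supp}b_\Delta$. Then
$$\varrho_p(\zeta)/9\le s_\Delta<\varrho_p(\zeta),\qquad
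|\zeta-\zeta_\Delta|<\varrho_p(\zeta).$$
So $O(1)$ cubes are active at each point, and the partition of unity
$\omega_\Delta=b_\Delta/\sum b_{\Delta'}$ satisfies
$|D^i\omega_\Delta|\le Cs_\Delta^{-i}$ for $i\le2$. Round $p(\zeta_\Delta)$ down
to $p_\Delta\in\delta s_\Delta^2\Z$, and round $\nabla p(\zeta_\Delta)$ down to
$g_\Delta\in\delta s_\Delta\Z^{d+1}$. Set
$$P_\Delta(\zeta)=p_\Delta+\langle g_\Delta,\zeta-\zeta_\Delta\rangle,\qquad
\tilde p=\sum_\Delta\omega_\Delta P_\Delta .$$
On the support of $b_\Delta$ we have
$|D^i(P_\Delta-p)|\le C\delta s_\Delta^{2-i}$ for $i\le2$, which gives (a). The
centers of the active cubes lie within $\varrho_p(\zeta)\le1/10$ of $\zeta$,
which gives (b) and the assertion on the support.

For (c), there are $O(1)$ possibilities for the family of active cubes. Fix it,
and let $\Delta_0$ be a smallest member. Since $\sum\nabla\omega_\Delta=0$, the
vector $\nabla\tilde p(\zeta)$ is determined by the $g_\Delta$ and the
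differences $p_\Delta-p_{\Delta_0}$. Now $\nabla p(\zeta)$ is within $Ct$ of a
vector $g$, where $g=-E_0(\zeta)$ if $|E_p(\zeta)|\le1$, and $g=0$ otherwise
(in which case $t\ge c$). So $g_\Delta$ is within $Ct$ of $g$, in a lattice of
mesh at least $c\delta t$. Likewise $p_\Delta-p_{\Delta_0}$ is within $Ct^2$ of
$\langle g,\zeta_\Delta-\zeta_{\Delta_0}\rangle$, and belongs to
$\delta s_{\Delta_0}^2\Z$. Each has at most $C_\delta$ possible values.
\end{proof}

We apply the lemma with $C\delta$ in place of $\delta$. For small $\delta$,
part (a) shows that $\tilde p$ is admissible and that
\begin{equation}\label{twice}
|E_{\tilde p}(\zeta)|\le\e\quad\Longrightarrow\quad|E_p(\zeta)|\le2\e .
\end{equation}
To control the information in an order of magnitude, divide $\R$ into the
\emph{classes} $\{0\}$ and $\pm[2^i,2^{i+1})$, $i\in\Z$.

\begin{lemma}\label{info}
Let $\gamma$ be uniformly distributed in a unit cube. To each possible query
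$\zeta$ attach a real affine function $Z_\zeta(\gamma)$. Suppose that, given
$\zeta$ and the class of $Z_\zeta(\gamma)$, there are at most $J$ possible
answers. Let a deterministic algorithm make the queries $\zeta_1,\dots,\zeta_r$
on $\gamma$. Denote by $K(\gamma)$ the set of $\gamma'$ in the cube for which
$Z_{\zeta_i}(\gamma')$ and $Z_{\zeta_i}(\gamma)$ are in the same class for all
$i$. Then, with an absolute constant $C$,
$$\mathbb P\{\vol K(\gamma)\le v\}\le(CJ)^r\sqrt v\qquad(v>0).$$
\end{lemma}

\begin{proof}
We claim that, for every bounded convex $K$ and affine $Z$,
\begin{equation}\label{slab}
\sum_{\text{classes }\mathcal I}\sqrt{\vol(K\cap Z^{-1}\mathcal I)}\le C\sqrt{\vol K}.
\end{equation}
We may assume $\vol K>0$ and $Z$ nonconstant. By the Brunn--Minkowski
inequality, under the uniform law on $K$ the variable $Z$ has a log-concave
density $g$. Let its maximum be $1/a$, attained at $z_0$. Unimodality gives
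$g(z)\le1/|z-z_0|$, and so $g(z_0\pm ea)\le1/(ea)$. By log-concavity,
$$g(z)\le a^{-1}\exp\big(-|z-z_0|/(ea)\big)\quad\text{for }|z-z_0|\ge ea .$$
With $t=\max\{a,|z_0|\}$ we obtain $\mathbb E|Z|\le Ct$, and $g\le2/t$ on
$[-t/2,t/2]$. The classes $\pm[2^i,2^{i+1})$ therefore have probability at most
$C\min\{2^i/t,t/2^i\}$, which proves (\ref{slab}).

Now record, after each query, both the answer and the class. A record determines
a convex set $K$, namely the part of the cube satisfying its class conditions.
The probability of that record is at most $\vol K$. By (\ref{slab}) and
induction, the sum of $\sqrt{\vol K}$ over the records of length $r$ is at most
$(CJ)^r$. For the records with $\vol K\le v$, use $\vol K\le\sqrt v\sqrt{\vol K}$.
\end{proof}

In the next two proofs the instance is random. Fixing the random choices of the
algorithm, we may assume that it is deterministic, makes $r$ evaluations, and
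succeeds with probability at least $2/3$ over the instance.

\begin{proof} (Theorem \ref{main}(ii), $d=0$)
Let $\gamma$ be uniform in $[0,1]$, and put
$p(\eta)=-\sigma\delta\gamma\eta\varpi(\eta)$ and $Z=\eta-\delta\gamma$. The
instance is $\tilde p$. We have $E_p=\sigma Z$ on $[-1,1]$, and
$|E_p|\asymp|Z|$ everywhere. By Lemma \ref{round}(c), Lemma \ref{info} applies
with $J=C_\delta$. Regard the output as one more query. In case of success,
(\ref{twice}) gives $|Z|\le C\e$ there, so $\vol K(\gamma)\le C_\delta\e$. Thus
$2/3\le C_\delta^{r+1}\sqrt{C_\delta\e}$, and $r$ is at least of order $\log(1/\e)$.
\end{proof}

\begin{proof} (Theorem \ref{main}(ii), $d=1$)
Let $n$ be large, $h=n^{-3}$ and $\e=\delta^2h$. Choose independently and
uniformly $\gamma=(\gamma_i)_{|i|\le3n}\in[0,1]^{6n+1}$ and
$\iota\in\{0,\dots,n-1\}$. Fix a smooth $F$ with $F=1$ on $(-\infty,0]$ and
$F=-1$ on $[1,+\infty)$. Put
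\begin{gather*}
\Gamma(\xi)=\delta n^{-2}\sum_i\gamma_i\,b_*(n\xi-i),\qquad
Z=\eta-\Gamma(\xi),\qquad Y=Z/h,\\
p^0=\varpi(\xi)\varpi(\eta)\Big[\frac\sigma2\Gamma^2-\sigma\eta\Gamma
-\kappa\int_0^\xi\Gamma\Big],\\
p^1=-\delta h^2\,\frac\sigma\kappa\,\varpi(\xi)\,Y\varpi(Y)\,F(n\xi-\iota).
\end{gather*}
The instance is $\tilde p$, where $p=p^0+p^1$. The $C^2$ norms of $\Gamma$,
$p^0$ and $p^1$ are at most $C\delta$, and $|\nabla p^1|\le C\delta h$. On
$[-2,2]\times[-1,1]$,
\begin{equation}\label{Ep0}
E_{p^0}=\big(\vartheta(\xi)+(\kappa-\sigma\Gamma')Z,\ \sigma Z\big).
\end{equation}
Using (\ref{E0}) outside this rectangle, we get
$|E_{p^0}|\asymp|\vartheta(\xi)|+|Z|$ everywhere. Hence
\begin{equation}\label{rho}
c\delta^2\le\frac{\varrho_p(\zeta)}{\min\{1,\,h+|\vartheta(\xi)|+|Z|\}}\le C .
\end{equation}
By Lemma \ref{round}(c), for each fixed $\iota$ Lemma \ref{info} applies with
$J=C_\delta$.

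\emph{A solution reveals $\iota$.} Suppose $|E_{\tilde p}(\zeta)|\le\e$. By
(\ref{twice}), $|E_p(\zeta)|\le2\delta^2h$, and so
$|\vartheta(\xi)|+|Z|\le C\delta h$. All cutoffs then equal $1$ near $\zeta$, and
$$\partial_\eta p^1=-\delta h\frac\sigma\kappa F(n\xi-\iota),\qquad
\partial_\xi p^1=O(\delta^2h).$$
By (\ref{Ep0}), first $\kappa Z=\delta hF(n\xi-\iota)+O(\delta^2h)$, and then
$$\vartheta(\xi)+\delta hF(n\xi-\iota)=O(\delta^2h).$$
If $n\xi\le\iota$, the left side is at least $\delta h$. If $n\xi\ge\iota+1$, it
is at most $-\delta h$. Therefore $\iota=\lfloor n\xi\rfloor$.

\emph{Many columns must be hit.} Fix $\gamma$, and suppose that $\iota<\iota'$
give different answers at $\zeta$. By Lemma \ref{round}(b), the two functions
$p$ differ at some $\zeta'=(\xi',\eta')$ with
$|\zeta-\zeta'|\le\varrho_p(\zeta)$. At such a point $|Z|\le3h$ and
$\iota<n\xi'<\iota'+1$, so $\varrho_p(\zeta')\le Ch$ by (\ref{rho}). As
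$\varrho_p$ is $1/10$-Lipschitz, $|\zeta-\zeta'|\le Ch<1/n$. Consequently, for a
constant $C_0$,
\begin{equation}\label{hit}
|\xi|\le2\quad\text{and}\quad|Z|\le C_0h\quad\text{at }\zeta,
\end{equation}
and $j=\lfloor n\xi\rfloor$ satisfies $\iota-1\le j\le\iota'+1$.

Say that a query satisfying (\ref{hit}) \emph{hits column}
$j=\lfloor n\xi\rfloor$. We have shown that the answers to all other queries are
independent of $\iota$. The answer to a hit in column $j$ depends on $\iota$
only through which of the five cases
$$\iota\le j-2,\qquad\iota=j-1,\qquad\iota=j,\qquad\iota=j+1,\qquad\iota\ge j+2$$
holds. So, for fixed $\gamma$, at most $5^m$ different runs hit fewer than $m$
distinct columns. Each run succeeds for at most one $\iota$. With
$m=\lfloor\log_5(n/3)\rfloor$, the probability of succeeding with fewer than $m$
columns hit is at most $1/3$.

\emph{Hitting many columns is expensive.} Fix $\iota$. If $m$ columns are hit,
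at least $m/2$ of them have the same parity. At a hit in column $j$,
$$\Gamma(\xi)=\delta n^{-2}\big(t\gamma_j+(1-t)\gamma_{j+1}\big)
\quad\text{for some }t\in[0,1].$$
Throughout $K(\gamma)$ we have $|Z|\le2C_0h$ at this query. This confines
$(\gamma_j,\gamma_{j+1})$ to a part of the unit square of area at most
$8C_0hn^2/\delta=C_\delta/n$. Columns of the same parity involve disjoint pairs
of coordinates, so $\vol K(\gamma)\le(C_\delta/n)^{m/2}$. By Lemma \ref{info},
$$\frac23\le\frac13+C_\delta^{\,r}\,(C_\delta/n)^{m/4}.$$
Thus $r$ is at least of order $m\log n$, that is, of order $\log^2(1/\e)$. Lemma
\ref{red} and the monotonicity of $\N$ complete the proof.
\end{proof}

\section{Explicit formulae for the index}\label{expl}
We finally compute or estimate $\nu$ for some costs.

\begin{lemma}\label{ex}
Let Assumptions \ref{ass} hold.
\begin{enumerate}
\item[(i)] If $e^{-2\mu s}\beta_1(s)$ is nonincreasing, then $\nu\le1$. If
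$\beta_1$ is constant, then $\nu=1$ exactly when
$$\frac{\lambda^2\beta_1}{4\beta_0}>\mu+\frac\lambda2+\omega\coth(\omega\bar s),
\qquad\omega=\sqrt{\mu(\mu+\lambda)} .$$
\item[(ii)] If $\beta_1(s)=\beta_0e^{(2\mu+\lambda)s}$, then
$\nu=\lceil(\ell\bar s-\operatorname{arccot}\ell)/\pi\rceil$. In particular
every value of $\nu$ occurs.
\item[(iii)] Let $\beta_1=\beta_0$ on $r$ disjoint closed intervals of positive
length in $(0,\bar s)$, and $\beta_1=\bar\beta$ elsewhere. Then $\nu\ge r+1$ for
all sufficiently large $\bar\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $\nu\ge2$, Proposition \ref{index}(b) gives a smooth $\varphi$ with
compact support in $(0,\bar s)$ and $\E(\varphi)<0$. But
$\tilde\rho=e^{-\lambda s}\rho$ is nondecreasing, and with $z=e^{\ell s}\varphi$,
$$\E(\varphi)=\int\tilde\rho\,(z'^2-2\ell zz')\,ds=
\int\tilde\rho\,z'^2ds+\ell\int z^2d\tilde\rho\ge0 .$$
For constant $\beta_1$, the criterion follows from
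$$\chi(s)=e^{-(\mu+\ell)s}\Big[\cosh\omega s+
\frac{\mu+\ell-\ell^2\beta_1/\beta_0}{\omega}\sinh\omega s\Big].$$

(ii) Here $\rho\equiv\rho_0$ and $\chi(s)=\cos\ell s-\ell\sin\ell s$.

(iii) Take $r+1$ smooth functions with disjoint compact supports in
$[0,\bar s)$. Let one equal $1$ near $0$ and be supported away from the
intervals, and let each of the others equal $1$ on one interval. Each satisfies
$\E\le C/\bar\beta-c$, with constants independent of $\bar\beta$. For large
$\bar\beta$ the form $\E$ is negative definite on their span, and Proposition
\ref{index}(a) gives $\nu\ge r+1$.
\end{proof}

Combining this with Theorem \ref{main} gives the following.

\begin{cor}
Let Assumptions \ref{ass} hold. If $k\le2$, or if $e^{-2\mu s}\beta_1(s)$ is
nonincreasing, then $\N(\e)=O(\log^2(1/\e))$. On the other hand, for all
$\lambda,\mu,\bar s,\beta_0>0$ and every $k\ge3$, there are a two-valued cost
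coefficient $\beta_1$ and nonnegative profiles for which $\N(\e)\asymp\e^{2-k}$.
\end{cor}

\end{document}
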